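# Large Deviations of a Network of Neurons with Non-Lipschitz Synapses and Conservative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the Lipschitz hypothesis can be removed from the process-level Large Deviation Principle (LDP) of Faugeras and MacLaurin for neurons on a $d$-dimensional discrete torus. The internal dynamics are one-sided Lipschitz, and the synapses are bounded and may depend on past activity. The noise is Brownian in time, with a finite-range spatial covariance whose spectral density is comparable to $|\theta|^{2s}$. If $s\le d$, the LDP holds for all measurable synapses with summable amplitudes. If $s>d$, it holds when the amplitude at distance $|k|$ is $o(|k|^{-s})$, and we construct a network with amplitudes $O(|k|^{-s}\log^5|k|)$ that satisfies no LDP. Each synapse of this network is Lipschitz, and their $\alpha$-Hölder constants are summable for $\alpha<(s-d)/(s+d)$. Consequently, for every $\alpha<1$, the theorem of Faugeras and MacLaurin becomes false if Lipschitz constants are replaced by $\alpha$-Hölder constants, even for a noise in their Gaussian class.

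*MSC:* 60F10; 60H10, 60K35, 92B20. *Keywords:* large deviations, neural network, empirical measure, degenerate noise, path-dependent drift.

## 1. Introduction

This paper concerns the regularity that the synapses of a lattice neural network need in order for the network to obey an LDP. Faugeras and MacLaurin [7] place $(2n+1)^d$ neurons on a torus, couple them through unscaled synapses with memory, and drive them with spatially correlated noise. They prove a process-level LDP when the Lipschitz constants of the synapses are summable over the lattice. Their method transports the LDP of the noise through the solution map. It excludes threshold synapses, which are common in modelling, and it makes no use of any smoothing effect of the noise.

One might expect Gaussian noise to make the Lipschitz hypothesis superfluous, since for independent Brownian motions Girsanov's theorem removes any bounded drift. However, the Gaussian noise of [7, Section 4] may have a spectral density with zeros. The simplest case is a conservative noise, which moves charge between neighbouring neurons without changing the total. Every group of neurons other than the whole torus may then receive nondegenerate noise, while the long wavelengths receive almost none.

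We show that the answer depends on the order of the zero. Suppose that the covariance has finite range, that the spectral density is comparable to $|\theta|^{2s}$, and that the synapse at distance $|k|$ is bounded by a multiple of $|k|^{-\gamma}$, with $\gamma>d$. If $\gamma>s$, the LDP holds with no continuity assumption on the synapses. If $\gamma<s$, it can fail, even though every finite network has Lipschitz coefficients and a unique strong solution. For instance, let $d=1$ and let the $B^j$ be independent Brownian motions. With the noise $B^{j+1}-B^j$, all measurable synapses with summable amplitudes give an LDP. With the noise $B^{j+1}-2B^j+B^{j-1}$, some do not.

The closest earlier work on irregular drifts assumes independent noises. Lattice diffusions with path-dependent drift were studied through Girsanov's theorem and specific entropy in [3, 5]. Large deviations for singular or path-dependent mean-field interactions are obtained in [1, 9]. The case $s=0$ of our positive result is a routine use of these methods, and we claim novelty only for $s\ge1$. The approach of [7] was extended to sparse random connections in [11]. For stationary Gaussian sequences the process-level LDP goes back to Donsker and Varadhan [6], and Bryc and Dembo [2] showed that it can fail for a discontinuous spectral density. In our example the spectral density is a trigonometric polynomial and the noise satisfies the LDP, so the failure is caused by the network. We know of no earlier LDP for irregular synapses under a noise with a spectral zero, and of no earlier threshold of this kind.

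Our proofs borrow several ideas. The positive result rests on a discrete Sobolev bound for functions with many zeros, of the type studied in [12]. The counterexample passes fractional parts through infinitely many time intervals, as in Tsirelson's equation [14]. It suppresses the noise with smooth plateau functions, as in the theory of number rigidity [8, 10]. It also computes sums modulo one over an additive channel, as in [13].

Section 2 describes the model and states the results. Section 3 proves the LDP. Section 4 constructs the counterexample, and Section 5 applies the LDP to a Fitzhugh–Nagumo network with threshold synapses.

## 2. Outline of Model and Preliminary Definitions

### 2.1. Preliminaries

We write $j=(j(1),\dots,j(d))$ and use the maximum norm $|j|$. Let $V_n=\{j\in\mathbb Z^d:|j|\le n\}$, regarded as a torus of side $N=2n+1$. Indices of neurons are taken modulo $N$.

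Let $\mathcal T=\mathcal C([0,T],\mathbb R)$ and $\|X\|_t=\sup_{t'\le t}|X_{t'}|$. Fix any weights $\lambda^j>0$ with $\sum_j\lambda^j=1$. Let $\mathcal T_\lambda^{\mathbb Z^d}$ be the separable Banach space with norm $(\sum_j\lambda^j\|X^j\|_T^2)^{1/2}$. Spaces $\mathcal P(\cdot)$ of probability measures carry the weak topology. For $X\in\mathcal T^{V_n}$, with periodic extension $\tilde X$, put
$$\hat\mu^n(X)=\frac1{|V_n|}\sum_{j\in V_n}\delta_{S^j\tilde X},\qquad (S^jX)^k=X^{j+k}.$$
All LDPs have speed $|V_n|$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Outline of Model and Main Results

The network is that of [7]. For $j\in V_n$,
$$U^j_t=U_{ini}+\int_0^t\Big(\mathfrak b_{t'}(U^j)+\sum_{k\in V_n}\Lambda^k_{t'}(U^j,U^{j+k})\Big)dt'+W^{n,j}_t. \tag{1}$$
A *solution* is a continuous adapted process satisfying (1) on some filtered probability space on which $W^n$ is a Brownian motion with the covariance specified in Section 2.3. Solutions always exist under our assumptions (Lemma 6). Let $\Pi^n$ be the law of $\hat\mu^n(U)$.

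The *amplitude* of a synapse is $J^k=\sup_{t,X,Y}|\Lambda^k_t(X,Y)|$. For $0<\alpha\le1$, let $[\Lambda^k]_\alpha$ be the least constant such that, for all $t$,
$$|\Lambda^k_t(X,Y)-\Lambda^k_t(X',Y')|\le[\Lambda^k]_\alpha\big(\|X-X'\|_t+\|Y-Y'\|_t\big)^\alpha .$$
The hypothesis in [7] is that $\sum_k[\Lambda^k]_1<\infty$. The integer $s$ below is the order of the noise, defined in Assumption 1.

**Theorem 1.** *Let Assumptions 1–3 hold. If $s>d$, suppose in addition that*
$$\sum_{|k|>L}J^k=o(L^{d-s})\qquad\text{as }L\to\infty. \tag{2}$$
*Then, for any choice of solutions of (1), the laws $\Pi^n$ satisfy an LDP on $\mathcal P(\mathcal T_\lambda^{\mathbb Z^d})$ with a good rate function. The rate function does not depend on this choice. It is also unchanged if the terms of (1) that wrap around the torus are deleted.*

**Theorem 2.** *Let the noise satisfy Assumption 1 with $s>d$, and let $\mathfrak b=0$ and $U_{ini}=0$. There are jointly continuous synapses satisfying Assumption 3, with $\Lambda^k=0$ for $|k|\le 1$ and*
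$$J^k\le C|k|^{-s}\log^5|k|,\qquad[\Lambda^k]_1\le C|k|^d\log^7|k|\qquad(|k|\ge2), \tag{3}$$
*that have the following property. For some continuous $\omega:\mathcal T\to[0,1]$ and some $\rho>0$, the averages $\bar\omega_n=|V_n|^{-1}\sum_j\omega(U^j)$ satisfy*
$$\liminf_{n\to\infty}\frac1{|V_n|}\log\mathbb P(\bar\omega_n\ge\rho)<\limsup_{n\to\infty}\frac1{|V_n|}\log\mathbb P(\bar\omega_n>\rho). \tag{4}$$
*Hence $(\Pi^n)$ satisfies no LDP, with any rate function. The same is true in the cylindrical topology, and for the one-neuron empirical measures $|V_n|^{-1}\sum_j\delta_{U^j}$. Moreover,*
$$\sum_k\big(J^k+[\Lambda^k]_\alpha\big)<\infty\qquad\text{for every }0<\alpha<\frac{s-d}{s+d}. \tag{5}$$

By (3), each finite network in Theorem 2 has a unique strong solution.

**Corollary 3.**

1. *For a noise satisfying Assumption 1, the LDP holds for all networks satisfying Assumptions 2 and 3 if and only if $s\le d$.*
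2. *If $s>d$, the LDP holds for all such networks with $J^k=o(|k|^{-s})$. For every $\gamma<s$ it fails for some such network with $J^k=O(|k|^{-\gamma})$.*
3. *For every $d$ and every $\alpha<1$, Theorem 1 of [7] is false if its Lipschitz bounds on the synapses are replaced by $\alpha$-Hölder bounds, even for a noise in the class of [7, Section 4].*

*Proof.* The first two parts follow directly from the theorems. For the third, use the noise (7) below with $s$ even and $s>d(1+\alpha)/(1-\alpha)$. ∎

**Remark 4.** Theorem 1 does not contain the theorem of [7], which allows unbounded synapses and more general noise. We do not give a closed form for the rate function.

**Remark 5.** For $s>d$, the two theorems leave a logarithmic window at the critical decay $|k|^{-s}$. For a fixed $s>d$, we do not decide whether summable Hölder norms of exponent $\alpha\in[\frac{s-d}{s+d},1)$ suffice. The counterexample uses memory and time dependence, both of which are permitted in [7].

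### 2.3. Assumptions

**Assumption 1.** The real numbers $a^j=a^{-j}$ vanish for $|j|>r$. For some integer $s\ge0$, the spectral density $\tilde a(\theta)=\sum_ja^je^{-\mathrm i\langle j,\theta\rangle}$ satisfies
$$c|\theta|^{2s}\le\tilde a(\theta)\le C|\theta|^{2s},\qquad\theta\in[-\pi,\pi]^d. \tag{6}$$
For $n\ge r$, $W^n$ is a Brownian motion in $\mathbb R^{V_n}$, started at $0$, with $\mathbb E[W^{n,j}_tW^{n,k}_t]=t\,a^{(k-j)\bmod V_n}$.

If $s\ge1$ then $\sum_jW^{n,j}=0$, so the noise is conservative. The basic example is
$$\tilde a(\theta)=\Big(\sum_{l=1}^d\big(2-2\cos\theta(l)\big)\Big)^s. \tag{7}$$
For even $s$, this noise is obtained by applying a power of the discrete Laplacian to independent Brownian motions. In that case $\sqrt{\tilde a}$ is a trigonometric polynomial, and the assumptions of [7, Section 4] hold for $n\ge s$.

For finitely supported $Q:\mathbb Z^d\to\mathbb R$, let $\hat Q(\theta)=\sum_jQ(j)e^{-\mathrm i\langle j,\theta\rangle}$ and
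$$\mathcal E(Q)=\sum_{j,k}a^{k-j}Q(j)Q(k)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\tilde a\,|\hat Q|^2\,d\theta .$$
This is positive unless $Q=0$. In particular, $|a^k|<a^0$ for $k\ne0$.

**Assumption 2.** The drift $\mathfrak b$ is Borel and non-anticipative. For each $X\in\mathcal T$ with $X_0=0$, the equation $Y_t=U_{ini}+\int_0^t\mathfrak b_{t'}(Y)dt'+X_t$ has a unique solution $Y=\Theta(X)$. Moreover, $\|\Theta(X)-\Theta(X')\|_t\le C\|X-X'\|_t$ for all $t$.

This holds if $\mathfrak b$ is continuous, bounded on bounded sets and one-sided Lipschitz, in the sense that
$$\operatorname{sgn}(Y_t-Y'_t)\big(\mathfrak b_t(Y)-\mathfrak b_t(Y')\big)\le C\|Y-Y'\|_t .$$
The proof uses Peano's theorem and Gronwall's inequality, as in [7, Lemmas 6–10].

**Assumption 3.** Each $\Lambda^k:[0,T]\times\mathcal T^2\to\mathbb R$ is Borel, and $\Lambda^k_t$ depends only on the paths up to time $t$. Furthermore, $J_*:=\sum_kJ^k<\infty$.

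## 3. Proof of the Large Deviation Principle

The idea is to discard a sparse set of neurons. The noise on the remaining neurons is nondegenerate, so Girsanov's theorem can cut them into independent blocks. Condition (2) is what makes the cost of this operation small.

We begin with two reductions. First, $U^j=\Theta(X^j)$, where $X$ solves (1) with $\mathfrak b=0$, $U_{ini}=0$ and synapses $\Lambda^k(\Theta\,\cdot,\Theta\,\cdot)$. These synapses are still bounded by $J^k$. Extend $\Theta$ to $\mathcal T$ by $\Theta(X)=\Theta(X-X_0)$. Applied to each coordinate, it is a continuous map of $\mathcal T^{\mathbb Z^d}_\lambda$ that commutes with shifts. By the contraction principle, we may therefore assume that $\mathfrak b=0$ and $U_{ini}=0$.

Second, this section uses only the lower bound in (6), which remains true when $s$ is increased. We may thus assume that $s\ge d$ and that (2) holds, because for $s=d$ condition (2) is just summability. Put $q=s-d$.

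**Lemma 6.** *Equation (1) has a solution for every $n\ge r$.*

*Proof.* Let $P^k$ be the law of $(W^{n,0},W^{n,k})$. Choose non-anticipative Lipschitz synapses $\Lambda^{k,l}$, bounded by $J^k$, that converge to $\Lambda^k$ in $L^2(dt\otimes P^k)$ as $l\to\infty$. Let $U^l$ be the corresponding strong solutions. The pairs $(U^l,W^n)$ are tight. In any limit point $(U,W^n)$, the process $W^n$ is a Brownian motion in the joint filtration.

The drifts are bounded, and $|a^k|<a^0$ for $k\neq0$. By Girsanov's theorem, the law of $(U^{l,j},U^{l,j+k})$ has a density with respect to $P^k$ that is bounded in $L^2$, uniformly in $l$. The same bound holds for $U$. Replacing $\Lambda^{k,l}$ or $\Lambda^k$ by a fixed $\Lambda^{k,l_0}$ in the respective equations therefore causes an $L^1$ error that tends to zero as $l,l_0\to\infty$. We may then pass to the limit by weak convergence. ∎

For odd $L>s+1$, the neurons to be discarded are those in
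$$D_L=L\mathbb Z^d+\{0,\dots,s\}^d .$$

**Lemma 7.** *If $Q$ is finitely supported and vanishes on $D_L$, then for every $k\in\mathbb Z^d$,*
$$\sum_{j\in L\mathbb Z^d}Q(j+k)^2\le C\min\Big(\frac{|k|}L,1\Big)^{2q+1/2}L^{2s-d}\,\mathcal E(Q), \tag{8}$$
*where $C$ does not depend on $L$, $k$ or $Q$.*

*Proof.* The left side is $L$-periodic in $k$ and vanishes at $k=0$, so we may assume that $0<|k|<L/2$. For $\theta\in B:=[-\pi/L,\pi/L]^d$ and $m\in V_{(L-1)/2}$, put $\theta_m=\theta+2\pi m/L$ and $z_m=(e^{2\pi\mathrm i m(l)/L})_{l\le d}$. In multi-index notation, orthogonality of characters gives
$$e^{\mathrm i\langle k,\theta\rangle}\sum_mz_m^k\,\hat Q(\theta_m)=L^d\sum_{j\in L\mathbb Z^d}Q(j+k)e^{-\mathrm i\langle j,\theta\rangle}.$$
The right side vanishes when $k$ is replaced by any element of $\{0,\dots,s\}^d$. We may therefore subtract from $z^k$ its Taylor polynomial
$$P_k(z)=\sum_{\beta(1)+\dots+\beta(d)\le q}\binom k\beta(z-1)^\beta .$$
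Parseval's identity on $B$ then gives
$$\sum_{j\in L\mathbb Z^d}Q(j+k)^2=(2\pi L)^{-d}\int_B\Big|\sum_{m\ne0}\big(z_m^k-P_k(z_m)\big)\hat Q(\theta_m)\Big|^2d\theta. \tag{9}$$

Let $y=2\pi|k||m|/L$. Then $|\binom k\beta(z_m-1)^\beta|\le y^{\beta(1)+\dots+\beta(d)}$. If $y\le1/2$, the binomial series converges and $|z_m^k-P_k(z_m)|\le Cy^{q+1}$. If $y>1/2$, the difference is at most $Cy^q$. In both cases it is at most $Cy^{q+1/4}$.

For $m\neq0$ we have $|\theta_m|\ge\pi|m|/L$. By (6) and the Cauchy–Schwarz inequality, the integrand in (9) is at most
$$C\Big(\frac{|k|}L\Big)^{2q+1/2}L^{2s}\Big(\sum_{m\ne0}|m|^{-2d+1/2}\Big)\sum_m\tilde a(\theta_m)|\hat Q(\theta_m)|^2 .$$
The first series converges because $2d-1/2>d$. The cubes $B+2\pi m/L$ tile $[-\pi,\pi]^d$, so integrating gives (8). ∎

Let $M$ be a multiple of $L$. Put $\mathsf C=\{0,\dots,M-1\}^d$ and $G=\mathsf C\setminus D_L$. The matrix $A_G=(a^{k-j})_{j,k\in G}$ is positive definite. The input that a neuron $j\in G$ receives from outside $G$ is bounded by $E^j=\sum_{k:\,j+k\notin G}J^k$. Define
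$$\varepsilon(L,M)=M^{-d}\sup\big\{\langle f,A_G^{-1}f\rangle:\ |f^j|\le E^j\text{ for all }j\in G\big\}.$$

**Lemma 8.** $\lim_{L\to\infty}\limsup_{M\to\infty}\varepsilon(L,M)=0$.

*Proof.* By duality, $\langle f,A_G^{-1}f\rangle^{1/2}$ is the supremum of $\langle f,Q\rangle$ over all $Q$ supported in $G$ with $\mathcal E(Q)\le1$. Fix such a $Q$. We have $E^j\le E_1^j+E_2^j$, where
$$E_1^j=\sum_{k:\,j+k\in D_L}J^k,\qquad E_2^j=\sum_{k:\,j+k\notin\mathsf C}J^k .$$

Each coset of $L\mathbb Z^d$ meets $\mathsf C$ in $(M/L)^d$ points. By the Cauchy–Schwarz inequality and (8),
$$\sum_jE_1^j|Q(j)|=\sum_kJ^k\sum_{b\in\{0,\dots,s\}^d}\ \sum_{i\in L\mathbb Z^d}|Q(i+b-k)|\le CM^{d/2}L^{-1/4}\sum_kJ^k\min(|k|+s,L)^{q+1/4}.$$
The last sum equals
$$(q+\tfrac14)\int_0^Lx^{q-3/4}\sum_{k:\,|k|+s>x}J^k\,dx,$$
which is $o(L^{1/4})$ by (2). The contribution of $E_1$ is therefore at most $M^{d/2}$ times a quantity that depends only on $L$ and tends to zero.

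Summing (8) over the $L^d$ cosets gives $\sum_jQ(j)^2\le CL^{2s}$. By dominated convergence,
$$\sum_{j\in\mathsf C}(E_2^j)^2\le J_*\sum_kJ^k\,|\mathsf C\setminus(\mathsf C-k)|=o(M^d).$$
Hence, for fixed $L$, the contribution of $E_2$ is $o(M^{d/2})$. ∎

Let $\mathcal H$ be the class of functions $F(\mu)=g(\int h\,d\mu)$. Here $h$ is a bounded continuous function of finitely many coordinates, with values in some Euclidean space, and $g$ is bounded and Lipschitz.

**Lemma 9.** *For every $F\in\mathcal H$, the quantity $\mathcal L_n(F)=|V_n|^{-1}\log\mathbb E\exp\big(|V_n|F(\hat\mu^n(U))\big)$ converges as $n\to\infty$.*

*Proof.* We may assume that $0\le g\le K$ and that $h$ depends only on the coordinates in $V_R$. Fix $L$ and $M$, write $\varepsilon=\varepsilon(L,M)$, and let $n\ge M+r$.

Place $\lfloor N/(M+r)\rfloor^d$ translates of $\mathsf C$ in $V_n$, at mutual toroidal distance greater than $r$. We call the corresponding translates of $G$ *blocks*. The noise on the union of the blocks has a block-diagonal covariance $\mathsf A$, with diagonal blocks $A_G$.

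For $j$ in a block, let $f^j_t$ be the total input to $j$ from neurons outside that block, so that $|f^j_t|$ obeys the bound $E^j$. The martingale $\mathcal M=-\int\langle\mathsf A^{-1}f,dW^n\rangle$ satisfies $\langle\mathcal M\rangle_T\le T\varepsilon|V_n|$. Put $Z=\exp(\mathcal M_T-\frac12\langle\mathcal M\rangle_T)$ and $d\mathbb Q=Z\,d\mathbb P$.

Under $\mathbb Q$, the restriction of $W^n+\int f\,dt$ to the blocks is a Brownian motion with covariance $\mathsf A$. So the neurons in the blocks solve the system in which only the synapses inside each block are kept. That system has bounded drift and nondegenerate noise, so its solution is unique in law by Girsanov's theorem. Under $\mathbb Q$ the blocks are therefore i.i.d., with a law that does not depend on $n$.

For $p>1$, both $\mathbb EZ^p$ and $\mathbb E_{\mathbb Q}Z^{-p}$ are at most $\exp(\frac12p(p-1)T\varepsilon|V_n|)$. Let $\Xi$ be a random variable with values in $[0,K]$, and let $p'$ be conjugate to $p$. Hölder's inequality gives
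$$\mathbb E_{\mathbb Q}e^{|V_n|\Xi}\le(\mathbb EZ^p)^{1/p}\big(\mathbb Ee^{p'|V_n|\Xi}\big)^{1/p'}\le e^{|V_n|(pT\varepsilon/2+K/p)}\,\mathbb Ee^{|V_n|\Xi}. \tag{10}$$
The same inequality holds with $\mathbb P$ and $\mathbb Q$ exchanged.

Now $\int h\,d\hat\mu^n(U)=|V_n|^{-1}\sum_jh(S^j\tilde U)$. Keep only those $j$ for which $j+V_R$ lies in a single block. As $n\to\infty$, the proportion of terms omitted tends to a number $\sigma(L,M)$ with
$$\limsup_{M\to\infty}\sigma(L,M)\le C_RL^{-d}.$$
Let $\Xi$ be $g$ evaluated at the reduced sum. Under $\mathbb Q$, that sum is $|V_n|^{-1}$ times a sum of bounded i.i.d. vectors, one for each block. By Cramér's theorem and Varadhan's lemma, $|V_n|^{-1}\log\mathbb E_{\mathbb Q}e^{|V_n|\Xi}$ has a limit. It follows from (10) that
$$\limsup_n\mathcal L_n(F)-\liminf_n\mathcal L_n(F)\le C_F\,\sigma(L,M)+pT\varepsilon(L,M)+2K/p .$$
Let $M\to\infty$, then $L\to\infty$ using Lemma 8, and finally $p\to\infty$. ∎

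**Lemma 10.** *The laws $\Pi^n$ are exponentially tight on $\mathcal P(\mathcal T_\lambda^{\mathbb Z^d})$.*

*Proof.* Let $\varphi(X)=|X_0|+\sup_{t\neq t'}|X_t-X_{t'}|/|t-t'|^{1/4}$. The drift is bounded, so $\varphi(U^j)\le C+\varphi(W^{n,j})$.

Split $V_n$ into at most $(2r+1)^d$ classes, within each of which the sites are at mutual distance greater than $r$. The noises within a class are independent. Fernique's theorem and Hölder's inequality give
$$\mathbb E\exp\Big(c\sum_j\varphi(U^j)^2\Big)\le e^{C|V_n|}.$$
Thus, outside an event of probability $e^{(C-cb)|V_n|}$, the measure $\hat\mu^n(U)$ belongs to
$$\mathcal K_b=\Big\{\mu:\int\varphi(X^j)^2\,d\mu\le b\text{ for all }j\Big\}.$$

Choose $\beta^j\ge1$ with $\beta^j\to\infty$ and $\sum_j\lambda^j\beta^j<\infty$. By the Arzelà–Ascoli theorem, the function $\sum_j\lambda^j\beta^j\varphi(X^j)^2$ has compact sublevel sets in $\mathcal T_\lambda^{\mathbb Z^d}$. Its integral is bounded over $\mathcal K_b$, so $\mathcal K_b$ is relatively compact by Prokhorov's theorem. ∎

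*Proof of Theorem 1.* We use Bryc's theorem in the form of [4, Theorems 4.4.2 and 4.4.10]. It states that an exponentially tight sequence satisfies an LDP with a good rate function if $\mathcal L_n(F)$ converges for all $F$ in a *well-separating* class. This means a class of continuous functions that contains the constants, is closed under finite minima, and can take any two prescribed values at any two distinct points.

The class $\mathcal H$ is well-separating, because a measure on $\mathcal T_\lambda^{\mathbb Z^d}$ is determined by its finite-dimensional marginals. Lemmas 9 and 10 therefore give the LDP.

The proofs allow a separate choice of solution for each $n$. They also allow the wrapping terms to be deleted for any set of values of $n$, since no synapse inside a block wraps around. Alternating between two choices gives a sequence that again satisfies an LDP. By uniqueness of rate functions along subsequences, the two choices have the same rate function. ∎

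## 4. A Network with No Large Deviation Principle

Throughout this section $s>d$, $\mathfrak b=0$ and $U_{ini}=0$.

We first describe the mechanism. A smooth sum of the noise over a cube of side $L$, during a time slot of length $L^{-d}$, has variance $O(L^{-2s})$. So a signal of total size $L^{-s}$, deposited in the cube during the slot, can be recovered from that sum. The individual terms of the sum are much larger than the signal. However, each can be reduced modulo the size of the signal and sent through its own weak synapse, without changing the sum modulo that size. This lets the network relay one number per slot from scale $3L$ to scale $L$.

Each neuron generates a random message from its early noise. For certain torus sizes, the relay can carry the messages once around the torus and back to their authors, at a bounded exponential cost. For other sizes, a neuron can match its message only by chance.

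### 4.1. Construction

We use three constants $c_0,\delta\in(0,1/4)$ and $H\ge1$, chosen later in that order. Unless stated otherwise, the constants $c,C$ depend on none of them.

**Scales.** Let $L_0>2r$ be a power of $3$, and put $L_m=3^mL_0$. For $m\ge1$, choose powers $\ell_m$ of $3$ such that
$$L_0\le\ell_m\le L_m/3,\qquad c(m+1)^3\le\ell_m^d\le C(m+1)^3 .$$
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac13,\frac13)^d$ and equals $1$ on $[-\frac16,\frac16]^d$. For $m\geq1$, put
$$B_m=\{u\in\mathbb Z^d:|u|<L_m/6\},\qquad\psi_m(v)=\psi(v/L_m),\qquad\nu_m=(L_m/3\ell_m)^d .$$
The cube $B_m$ has side $L_m/3$, so each of its translates contains exactly $\nu_m$ points of $\ell_m\mathbb Z^d$. For $m=0$, put $\ell_0=L_0$, $B_0=\{0\}$, $\psi_0=\mathbf 1_{\{0\}}$ and $\nu_0=1$.

By the upper bound in (6), $\mathcal E(\psi_m)$ is at most a constant times the sum of the squared $s$-th differences of $\psi_m$ in the coordinate directions. Hence
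$$\mathcal E(\psi_m)\le CL_m^{d-2s}. \tag{11}$$
Finally, with $e_1=(1,0,\dots,0)$, define
$$\epsilon_m=HL_m^{-s},\qquad h_m=60L_me_1,\qquad g_m=(15L_m+30L_0)e_1 .$$

**Time slots.** Put $t_m=\frac T2(1+\frac1{m+1})$. *Stage $m$* is the interval $I_m=[t_{m+1},t_m]$, so stage $m+1$ precedes stage $m$.

Divide $I_m$ into $L_m^d$ slots $I_{m,x}$ of equal length $\tau_m$, indexed by $x\in\mathbb Z^d$ modulo $L_m$. Write $\Delta_{m,x}X$ for the increment of a path $X$ over $I_{m,x}$. Let $\varrho_{m,x}$ be the tent function supported on $I_{m,x}$ with integral $1$.

**Messages and labels.** There will be no drift before time $T/2$. With $\Phi$ the standard normal distribution function, the *message* of a path is
$$\xi(X)=\Phi\big((X_{T/4}-X_0)/\sqrt{a^0T/4}\big).$$
Each $\xi(U^j)$ is thus uniform on $[0,1]$.

Let $\zeta_m(X)$ be the increment of $X$ over $[t_{m+1}/2,t_m/2]\subset[T/4,T/2]$, normalised so that $\zeta_m(W^{n,j})$ is standard normal. A *label* at stage $m$ is a pair $(z,\iota)$, where $z\in\mathbb Z^d/L_{m+1}\mathbb Z^d$ and $\iota\in\{\mathrm{source},\mathrm{relay}\}$.

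Put $p_m=c_0L_m^{-d}(m+1)^{-2}$. Divide $[0,p_m]$ into $2L_{m+1}^d$ equal intervals, one for each label. Let $\chi_{m,z,\iota}(X)$ be the trapezoidal function of $\zeta_m(X)$ that equals $1$ on the middle third of the corresponding interval and vanishes outside that interval. A path *carries* the label if $\zeta_m$ lies in the middle third. It is *silent* at stage $m$ if $\zeta_m\notin[0,p_m]$.

**Reduction modulo one.** Put $\eta_m=c_0H^{-1}L_{m+1}^{-d}(m+1)^{-2}$. Let $\phi_m$ be the continuous $1$-periodic function that satisfies $\phi_m(y)=y$ for $|y|\le\frac12-\eta_m$ and is affine on $[\frac12-\eta_m,\frac12+\eta_m]$.

**Synapses.** Each $\Lambda^k_t(X,Y)$ is the sum of the terms assigned to $k$ by the following rule. For every $m\ge0$, $z\in\mathbb Z^d/L_{m+1}\mathbb Z^d$ and $u\in B_m$, assign to $k=g_m-u$ the *source term*
$$\frac{\epsilon_m}{\nu_m}\,\varrho_{m,z-u}(t)\,\chi_{m,z,\mathrm{source}}(X)\;\xi(Y). \tag{12}$$
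In addition, for every $v\in\mathbb Z^d$ with $|v|<L_{m+1}/3$, assign to $k=h_m-u+v$ the *relay term*
$$\frac{\epsilon_m}{\nu_m}\,\varrho_{m,z-u}(t)\,\chi_{m,z,\mathrm{relay}}(X)\;\phi_m\Big(\frac{\psi_{m+1}(v)\,\Delta_{m+1,z-u}Y}{\epsilon_{m+1}}\Big). \tag{13}$$
These terms vanish outside $I_m$, and they depend only on the paths before $I_m$.

**Observable.** Let
$$\omega(X)=\Big(1-\frac1{2\delta}\operatorname{dist}\big(\epsilon_0^{-1}\Delta_{0,0}X-\xi(X),\,\mathbb Z\big)\Big)_+,\qquad\rho=\frac1{5L_0^d}.$$

**Lemma 11.** *The synapses are jointly continuous and satisfy Assumption 3, (3) and (5). Here the constants may depend on $c_0$ and $H$.*

*Proof.* Every term of stage $m$ has $14L_m\le|k|\le62L_m$. So each $\Lambda^k$ is a finite sum of continuous non-anticipative terms.

Fix $k$, a time $t\in I_m$ and a label. The slot containing $t$ determines $u$ modulo $L_m$. This determines $u\in B_m$, and then $k$ determines $v$. The functions $\chi_{m,z,\iota}$ of different labels have disjoint interiors of supports. Hence at most one term is nonzero at any $(t,X,Y)$, and its size is at most
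$$\frac{2\epsilon_m}{\nu_m\tau_m}\le CL_m^{-s}(m+1)^5 .$$
To bound the Lipschitz constant in $Y$, multiply this by $C/(\eta_m\epsilon_{m+1})\le CL_m^{s+d}(m+1)^2$. To bound the one in $X$, multiply it by $CL_{m+1}^d(m+1)/p_m\le CL_m^{2d}(m+1)^3$. Since $s\ge d+1$, this proves (3).

Finally,
$$[\Lambda^k]_\alpha\le(2J^k)^{1-\alpha}[\Lambda^k]_1^\alpha\le C|k|^{-s+\alpha(s+d)}\log^7|k|,$$
which is summable when $\alpha<(s-d)/(s+d)$. ∎

### 4.2. Sizes at which the messages return

For $K\ge2$, define $n_K$ by $2n_K+1=45L_K$.

**Lemma 12.** *There is a choice of $c_0$, and a constant $C_0$ independent of $\delta$, $H$ and $K$, with the following property. For every $\delta$ and all sufficiently large $H$,*
$$\mathbb P(\bar\omega_n>\rho)\ge\tfrac12e^{-C_0|V_n|}\qquad\text{for all }n=n_K,\ K\ge2 .$$

*Proof.* The side $N=45L_K$ is a multiple of $L_{K+1}$. Residues modulo $L_{m+1}$ and the lattices $\ell_m\mathbb Z^d$ are therefore well defined on the torus for $m\le K$. The relay terms of stages $m<K$ and the source terms of stage $K$ all have $|k|\le21L_K\le n$, so they are present in (1). Furthermore,
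$$h_0+\dots+h_{K-1}+g_K=Ne_1 . \tag{14}$$

*Step 1: the cost of the labels.* Let $\Omega_K$ be the event that, for each $m\le K$, every neuron $i\in\ell_m\mathbb Z^d$ carries at stage $m$ the label $(i\bmod L_{m+1},\iota)$. Here $\iota=\mathrm{relay}$ for $m<K$, and $\iota=\mathrm{source}$ for $m=K$.

The variables $\zeta_m(U^i)$ involved are independent standard normals, because $\ell_m>r$. Each constraint has probability at least $cp_mL_{m+1}^{-d}$. Hence $\mathbb P(\Omega_K)\ge e^{-C_0|V_n|}$, where
$$C_0=\sum_{m\ge0}\ell_m^{-d}\log\frac{L_{m+1}^d}{cp_m}.$$
The series converges, since its terms are $O((m+1)^{-2})$. Its sum depends on $c_0$ but not on $\delta$, $H$ or $K$.

*Step 2: following one message.* Fix $x_0\in L_0\mathbb Z^d$ and put $x_{m+1}=x_m+h_m$. Note that $x_{m+1}\equiv x_m$ modulo $L_{m+1}$. For $m\le K$, define
$$Y_{m,v}=\epsilon_m^{-1}\psi_m(v)\,\Delta_{m,x_m}U^{x_m+v},\qquad R_m=\sum_{|v|<L_m/3}Y_{m,v}.$$
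Let $\Gamma_m$ be the sum $R_m$ with $W^n$ in place of $U$. Consider the following three events.

- (i) For every $m\le K$, all neurons $x_m+v\notin\ell_m\mathbb Z^d$ with $|v|<L_m/3$ are silent at stage $m$.
- (ii) For every $m<K$ and $|v|<L_{m+1}/3$, we have $\operatorname{dist}(Y_{m+1,v},\frac12+\mathbb Z)\ge\eta_m$.
- (iii) $|\Gamma_0+\dots+\Gamma_K|\le\delta$.

Suppose that $\Omega_K$ and (i) hold. Consider a neuron $x_m+v$, with $|v|<L_m/3$, during the slot $I_{m,x_m}$. It has no drift unless it lies in $\ell_m\mathbb Z^d$, in which case its label has $z\equiv x_m+v$. The terms active in this slot then have $u\equiv v$ modulo $L_m$. Since $|u-v|<L_m/2$, this forces $u=v$.

So only the $\nu_m$ neurons of $(x_m+B_m)\cap\ell_m\mathbb Z^d$ have a drift, and $\psi_m(v)=1$ for each of them. By (12) and (13), each of these drifts integrates over the slot to $\epsilon_mZ_m/\nu_m$, where
$$Z_m=\sum_{|v|<L_{m+1}/3}\phi_m(Y_{m+1,v})\quad(m<K),\qquad Z_K=\xi(U^{x_K+g_K})=\xi(U^{x_0}).$$
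The last equality is (14). Consequently $R_m=Z_m+\Gamma_m$.

If (ii) also holds, then $Z_m\equiv R_{m+1}$ modulo $1$ for $m<K$. Therefore
$$\epsilon_0^{-1}\Delta_{0,0}U^{x_0}=R_0\equiv\xi(U^{x_0})+\Gamma_0+\dots+\Gamma_K\pmod 1 .$$
If (iii) holds as well, we conclude that $\omega(U^{x_0})\ge\frac12$.

*Step 3: the three events are likely given $\Omega_K$.* Since $\ell_m>2r$, a variable $\zeta_m(U^i)$ with $i\notin\ell_m\mathbb Z^d$ is correlated with at most one of the independent variables that define $\Omega_K$. Given those variables, it is Gaussian with variance at least $1-\max_{k\ne0}(a^k/a^0)^2>0$. Thus (i) fails with conditional probability at most $C\sum_mL_m^dp_m\le Cc_0$.

The event $\Omega_K\cap\text{(i)}$ is determined by time $T/2$. On this event, condition on the past up to the start of stage $m+1$. The drift during that stage is then known, so $Y_{m+1,v}$ is Gaussian. By Step 2, there are two cases.

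- If the neuron has no drift in the slot, then $Y_{m+1,v}$ is centred, and possibly zero. Its density, if it has one, decreases in $|y|$. So it lies within $\eta_m$ of $\frac12+\mathbb Z$ with probability at most $4\eta_m$.
- Otherwise $\psi_{m+1}(v)=1$, and the standard deviation is $\sqrt{a^0\tau_{m+1}}/\epsilon_{m+1}\ge c/H$. By unimodality, the density of $Y_{m+1,v}$ modulo $1$ is at most $1+CH$. So the same probability is at most $CH\eta_m$.

Given $\Omega_K\cap\text{(i)}$, event (ii) therefore fails with probability at most $CH\sum_mL_{m+1}^d\eta_m\le Cc_0$. Fix $c_0$ so small that these two failure probabilities add up to at most $1/8$.

The $\Gamma_m$ are centred, mutually independent, and independent of $\Omega_K$. By (11),
$$\operatorname{Var}\Gamma_m=\tau_m\,\mathcal E(\psi_m)/\epsilon_m^2\le C|I_m|/H^2 .$$
Hence (iii) fails with probability at most $C/(H\delta)^2$, which is at most $1/8$ for large $H$.

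*Step 4: conclusion.* Given $\Omega_K$, each $x_0\in L_0\mathbb Z^d$ satisfies $\omega(U^{x_0})\ge\frac12$ with probability at least $3/4$. By Markov's inequality, with conditional probability at least $1/2$ this holds for at least half of these sites. In that case $\bar\omega_n\ge\frac14L_0^{-d}>\rho$. ∎

### 4.3. Sizes at which the messages do not return

Put $n'_K=44L_K$.

**Lemma 13.** *If $2(4\delta)^\rho<1$, then for every choice of $c_0$ and $H$,*
$$\limsup_{K\to\infty}\frac1{|V_{n'_K}|}\log\mathbb P(\bar\omega_{n'_K}\ge\rho)\le(89L_0)^{-d}\log\big(2(4\delta)^\rho\big).$$

*Proof.* Let $n=n'_K$, so that $N=88L_K+1$. Every term of a stage $m>K$ has $|k|\ge(15-\frac16)L_{K+1}>n$, and is therefore absent from (1).

Unwind (12) and (13), starting from stage $0$. We find that $\Delta_{0,0}U^x$ is a function of the noise increments after time $T/4$ and of certain messages $\xi(U^{x+k})$. Each such $k$ is a sum of relay offsets of stages $0,\dots,m-1$ and one source offset of stage $m$, for some $m\le K$. Its first coordinate differs from $45L_m$ by at most
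$$\tfrac76(L_0+\dots+L_{m-1})+\tfrac16L_m<L_m .$$
Hence
$$44L_0\le k(1)\le46L_K . \tag{15}$$

Let $\mathcal S=L_0\mathbb Z^d\cap[0,L_K)^d$, so that $|\mathcal S|\ge(89L_0)^{-d}|V_n|$. Fix a value $b$ of the first coordinate on $\mathcal S$. Let $\mathcal G_b$ be generated by the noise increments after $T/4$, together with the messages of the sites whose first coordinate lies in $[b+L_0,47L_K]$ modulo $N$.

By (15), $\mathcal G_b$ determines $\Delta_{0,0}U^x$ for $x\in\mathcal S$ with $x(1)=b$. It also determines $\omega(U^x)$ for $x\in\mathcal S$ with $x(1)>b$. The sites of $\mathcal S$ with $x(1)=b$ are at toroidal distance greater than $r$ from each other and from this slab. So their messages are independent uniform variables, independent of $\mathcal G_b$.

Revealing the layers in decreasing order of $b$, we see that the events $\{\omega(U^x)>0\}$, $x\in\mathcal S$, are independent and each has probability $4\delta$.

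If $\bar\omega_n\ge\rho$, then at least $\rho|V_n|$ neurons have $\omega>0$. By averaging, some translate of $\mathcal S$ contains at least $\rho|\mathcal S|$ of them. The law of $U$ is invariant under translations of the torus, so
$$\mathbb P(\bar\omega_n\ge\rho)\le|V_n|\,2^{|\mathcal S|}(4\delta)^{\rho|\mathcal S|}. \qquad∎$$

*Proof of Theorem 2.* Take $c_0$ and $C_0$ from Lemma 12. Choose $\delta$ so small that the bound in Lemma 13 is at most $-C_0-1$. Then choose $H$ as required by Lemma 12. This proves (4), and Lemma 11 gives (3) and (5).

The set $\{\mu:\int\omega(X^0)\,d\mu>\rho\}$ is open, and it is contained in the closed set $\{\mu:\int\omega(X^0)\,d\mu\ge\rho\}$. This holds in each of the topologies in the statement. Under an LDP, the lower bound for the open set and the upper bound for the closed set would give
$$\liminf_n\frac1{|V_n|}\log\mathbb P(\bar\omega_n>\rho)\ \ge\ \limsup_n\frac1{|V_n|}\log\mathbb P(\bar\omega_n\ge\rho).$$
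Along $n'_K$ the left-hand sequence has upper limit at most $-C_0-1$. Along $n_K$ the right-hand sequence has lower limit at least $-C_0$. This is a contradiction. ∎

**Remark 14.** In this network the boundary condition matters on the exponential scale, in contrast with Theorem 1 and with [7, Remark 4]. Take $n=n_K$ and delete the wrapping terms. Then $\Delta_{0,0}U^x$ depends only on the messages of sites $i\in V_n$ with $i(1)\ge x(1)+44L_0$. The argument of Lemma 13 applies to each coset of $L_0\mathbb Z^d$, once the sites with $x(1)\le-n+r$ are discarded. The exponential rate of $\{\bar\omega_n\ge\rho\}$ is then at most $-C_0-1$, whereas on the torus it is at least $-C_0$.

## 5. An Application: A Fitzhugh–Nagumo Network with Threshold Synapses

We end with a version of the example in [7, Section 5] that lies outside the scope of the Lipschitz theory. After eliminating the recovery variable, the Fitzhugh–Nagumo dynamics are
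$$\mathfrak b_t(X)=X_t-\tfrac13X_t^3-\int_0^te^{-\mathfrak c(t-t')}(X_{t'}+\mathfrak a)\,dt',$$
with constants $\mathfrak a,\mathfrak c>0$. This drift is one-sided Lipschitz, so Assumption 2 holds.

Let a neuron transmit only while its potential exceeds a threshold $\vartheta$:
$$\Lambda^k_t(X,Y)=w^k_t(X,Y)\,f(X_t)\,\mathbf 1_{\{Y_t>\vartheta\}} .$$
Here $f$ is bounded and measurable. The weights follow the Hebbian rule
$$\frac{d}{dt}w^k_t=A_+\,(\bar w^k-w^k_t)\,\mathbf 1_{\{X_t>\vartheta,\ Y_t>\vartheta\}}-A_-\,w^k_t,$$
with constants $A_\pm\ge0$ and $w^k_0\in[0,\bar w^k]$. They remain in $[0,\bar w^k]$, so $J^k\le\bar w^k\sup|f|$.

These synapses are in general discontinuous. Nevertheless, for a noise satisfying Assumption 1, Theorem 1 gives the process-level LDP in two cases:

- $s\le d$ and $\sum_k\bar w^k<\infty$;
- $s>d$ and $\bar w^k=o(|k|^{-s})$.

In particular, summable maximal weights suffice in every dimension when the noise is an independent exchange of charge along each edge of the lattice, which is the case $s=1$ of (7).
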